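# Efficient Clustering for Stretched Mixtures with Arbitrary Noise: Landscape and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study location mixtures in $\mathbb R^d$ whose components share an unknown and possibly ill-conditioned noise distribution. With Gaussian noise, efficient clustering is believed to require about $d^2$ samples for two classes and to be impossible for many classes. Wang, Yan and Díaz showed that $O(d)$ samples suffice for two balanced classes when the noise is elliptical and leptokurtic. We explain the difference through a number $\gamma\in[0,1]$, which measures how much of the noise behaves like an independent Gaussian summand.

Assuming only bounded fourth moments, we construct an affine-invariant non-convex loss with a benign landscape. Given $O(d)$ samples, every second-order stationary point correlates with each direction in which the signal accounts for more than a fraction $\gamma$ of the variance. The number of classes and their weights are arbitrary, and the noise needs no symmetry. Under identifiability conditions, we obtain a clustering algorithm and an estimate of Fisher's discriminant subspace at the rate $\sqrt{d/n}$. The threshold is sharp: for every $\gamma\in(0,1)$ there is a leptokurtic noise family for which recovery below $\gamma$, from any polynomial number of samples, is as hard as worst-case lattice problems.

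## 1 Introduction

Clusters that are easy to separate with a hyperplane can be invisible to methods based on Euclidean distance. Consider i.i.d. samples from
$$X=\mu_0+B\xi+AZ\in\mathbb R^d, \tag{1}$$
where the low-dimensional vector $\xi$ encodes the class, $Z$ is independent isotropic noise, and $\mu_0,B,A$ are unknown. Since $A$ is arbitrary, the mean and covariance of $X$ say nothing about the classes. With labels, $O(d)$ samples suffice to learn the discriminative directions. We ask for which noise distributions a polynomial-time algorithm can do so without labels.

Two contrasting answers are known. Wang, Yan and Díaz (2020) proved that their method CURE needs only $O(d)$ samples for two balanced classes, provided that $Z$ is spherically symmetric and sub-Gaussian with kurtosis above 3. They left open the removal of spherical symmetry, the role of the kurtosis condition, and the multi-class case. For Gaussian $Z$, Davis, Díaz and Wang (2021) conjectured that two classes already require about $d^2$ samples. With many classes, the Gaussian problem is as hard as worst-case lattice problems (Bruna et al., 2021).

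An example suggests where the boundary lies. Whiten the data, and suppose that the signal contributes variance $\rho<1$ along a hidden direction $v$. In the directions orthogonal to $v$, let the noise have variance $\gamma<1$ for half of the samples and $2-\gamma$ for the rest. The quiet samples can be recognized by their norms. Selecting them reduces the noise and leaves the signal unchanged, so PCA on those samples finds $v$ when $\rho>\gamma$. When $\rho<\gamma$, the signal can take the place of part of a Gaussian summand of the noise, and the selection need not reveal anything.

General noise has no single scale, and different directions may be quiet on different samples. We show that a suitable weighting of the samples exists nonetheless, and that local search finds it.

**Main contributions.** We attach to any family of noise distributions its *Gaussian fraction* $\gamma$. It is less than 1 whenever the one-dimensional projections of the noise stay away from $N(0,1)$.

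- **(Landscape analysis)** We introduce a one-sided version of CURE with an embedding of constant dimension. When $n\gtrsim d$, every approximate second-order stationary point captures the signal up to a residual variance of $\gamma+\varepsilon$. The constants depend on the rank and kurtosis of the signal, but not on the number of classes.
- **(Efficient algorithms with optimal sample size)** If $\gamma<1$ and the noise is not itself clustered, well-separated classes with arbitrary weights can be recovered from $O(d)$ samples. For overlapping classes above the threshold, an identifiability condition yields the supervised rate $\sqrt{d/n}$.
- **(Sharp threshold)** The value $\gamma$ cannot be lowered. For many classes this follows from worst-case lattice assumptions, and for two classes from the Gaussian conjecture above. The hard noise is sub-Gaussian and leptokurtic in every direction. Under that conjecture, spherical symmetry can therefore be dropped from the result of Wang, Yan and Díaz at high signal-to-noise ratio, but not at every constant ratio.

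Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

**Related work.** The closest result is that of Wang, Yan and Díaz (2020). Evidence for the Gaussian barrier includes statistical query and low-degree lower bounds (Diakonikolas et al., 2017; Mao and Wein, 2021). Lattice basis reduction bypasses the barrier when the noise along the hidden direction is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022).

Reweighted covariance matrices are classical tools for source separation and affine-invariant clustering (Cardoso, 1989; Brubaker and Vempala, 2008; Tyler et al., 2009; Goyal et al., 2014; Tan and Vershynin, 2018). Those works use prescribed weight functions under Gaussian, elliptical or product structure. Our weights are learned, and this lets us dispense with such structure. Averaging a Hessian over the columns of an embedding is familiar from low-rank semidefinite programming (Mei et al., 2017).

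Gaussian summands are known to obstruct the *identifiability* of linear models (Reiersøl, 1950; Kagan et al., 1973), and changing variances can restore it (Rigobon, 2003). Our threshold is a computational counterpart of these facts. Proposition 1 adapts the argument that typical projections are Gaussian scale mixtures (Sudakov, 1978; Diaconis and Freedman, 1984). Fourier methods for univariate mixtures with unknown symmetric noise appear in Bordes et al. (2006) and Butucea and Vandekerkhove (2014).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $P_W$ for the orthogonal projection onto $W$. A random vector is isotropic if it has mean zero and identity covariance. The sample average is $\mathbb E_n$, and $\bar X=\mathbb E_nX$, $\hat S=\mathbb E_n(X-\bar X)(X-\bar X)^\top$. The characteristic function of $Y$ is $\varphi_Y$. Running times count arithmetic operations and eigendecompositions.

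## 2 Problem setup

### 2.1 Mixture model with arbitrary noise

**Model 1.** In (1), $B\in\mathbb R^{d\times r}$ has rank $r$ and $A\in\mathbb R^{d\times d}$ is invertible. The vectors $\xi\in\mathbb R^r$ and $Z\in\mathbb R^d$ are independent and isotropic. For some $K\ge3$ and all unit vectors $c,u$,
$$\mathbb E(c^\top\xi)^4\le K,\qquad \mathbb E(u^\top Z)^4\le K.$$

A mixture of $k$ classes corresponds to a vector $\xi$ with $k$ atoms, so that $r\le k-1$. Continuous signals are also allowed.

Our procedures are affine equivariant. We therefore state all guarantees in coordinates, unknown to the algorithm, in which
$$\mu_0=0,\qquad BB^\top+AA^\top=I.$$
Fisher's discriminant subspace is then $F=\operatorname{range}(B)$. The eigenvalues $\rho_1\ge\dots\ge\rho_r$ of $B^\top B$ are the fractions of variance due to the signal along its principal directions. For two balanced classes with means $\mu_0\pm\mu$ and covariance $\Sigma$, we have $\rho_1=\mathrm{SNR}/(1+\mathrm{SNR})$, where $\mathrm{SNR}=\mu^\top\Sigma^{-1}\mu$.

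For a subspace $W$ and a unit vector $c$, the quantity $\operatorname{dist}^2(Bc,W)$ has a coordinate-free meaning. It is the loss in $R^2$ when $c^\top\xi$ is regressed on the features $\{w^\top X:w\in W\}$ instead of on all of $X$.

### 2.2 The Gaussian fraction

Call $Z$ *$(a,\delta,m)$-quiet* if
$$\mathbb P\big(|V^\top Z|^2\le am\big)\ge\delta\quad\text{for every }V\in\mathbb R^{d\times m}\text{ with }V^\top V=I.$$
The event may depend on $V$.

Let $\mathcal Z$ be a family of noise distributions of unbounded dimension that satisfy Model 1 with a common $K$. Its **Gaussian fraction** $\gamma(\mathcal Z)$ is the infimum of the numbers $a>0$ with the following property: there are $\delta>0$ and $m_0$ such that, for all $m\ge m_0$, every member of dimension at least $m$ is $(a,\delta,m)$-quiet. Markov's inequality gives $\gamma\le1$.

A *limit marginal* of $\mathcal Z$ is a weak limit of variables $u_j^\top Z_j$, where $|u_j|=1$ and the $Z_j\in\mathcal Z$ have dimensions tending to infinity.

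**Proposition 1.** *Some limit marginal of $\mathcal Z$ is the convolution of $N(0,\gamma)$ with another distribution. In particular, $\gamma<1$ unless $N(0,1)$ is a limit marginal.*

Here are three examples.

- If the noise is uniformly sub-Gaussian with kurtosis at least $3+\kappa$ in every direction, for a fixed $\kappa>0$, then $\gamma<1$.
- Let $Z=RZ'$, where $Z'$ is any isotropic vector and $R$ is an independent scalar with a fixed law. Markov's inequality for $|V^\top Z'|^2$ gives $\gamma\le\operatorname{ess\,inf}R^2$. Thus $\gamma=0$ for multivariate Laplace noise and for multivariate $t$ noise with more than four degrees of freedom.
- Gaussian noise has $\gamma=1$, as does any noise with independent coordinates.

### 2.3 One-sided CURE

CURE seeks a scalar projection concentrated near $\pm1$. We use an $m$-dimensional projection and penalize only the samples that land near the origin. Fix $b\in(0,1)$, let $f(s)=\frac13(b-s)_+^3$, and consider
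$$\min_{U\in\mathbb R^{d\times m}:\ U^\top\hat SU=I}\ \hat L(U),\qquad \hat L(U)=\mathbb E_nf\Big(\frac{|U^\top(X-\bar X)|^2}{m}\Big). \tag{2}$$

Given a feasible $U$, call $w$ *admissible* if $w^\top\hat Sw=1$ and $U^\top\hat Sw=0$. Let $\psi_{j,w}(\theta)$ be the loss after the column $u_j$ is replaced by $u_j\cos\theta+w\sin\theta$. We call $U$ **stationary** if
$$|\psi_{j,w}'(0)|\le m^{-2}\quad\text{and}\quad\psi_{j,w}''(0)\ge-m^{-2}\qquad\text{for all }j\text{ and all admissible }w. \tag{3}$$
Every local minimizer is stationary. The first derivative is linear in $w$ and the second is a quadratic form plus a constant. Hence $m$ eigenvalue problems either verify (3) or produce a violation.

> **Algorithm 1 (Rotation descent).** Start from any feasible $U$. While some pair $(j,w)$ violates (3), rotate $u_j$ toward $w$ by whichever of the angles $\pm\theta_0$ gives the smaller loss. Here $\theta_0=c_0/(m^2\sqrt n)$ for a small absolute constant $c_0$. Return $W=\operatorname{range}(U)$.

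## 3 Theoretical analysis

### 3.1 Main results

**Theorem 1 (Main result).** *There is an absolute constant $C$ with the following property. Let $0<a<b<1$ and $\delta,\varepsilon\in(0,1)$. Consider Model 1 with $(a,\delta,m)$-quiet noise, where*
$$d\ge m\ge\Big(\frac{Kr}{\varepsilon\delta(b-a)(1-b)}\Big)^{C},\qquad n\ge m^Cd.$$
*With probability at least $1-C/d$, the range $W$ of every stationary point of (2) satisfies the following.*

1. *For every unit $c\in\mathbb R^r$, $\operatorname{dist}^2(Bc,W)\le b+\varepsilon$.*
2. *For every unit $v\in F$,*
$$\operatorname{dist}(v,W)\le\frac{8\,|A^\top v|}{\delta(b-a)^2(1-b)}+\varepsilon.$$
3. *If $Z$ is spherically symmetric, then $\operatorname{dist}^2(Bc,W)\le\varepsilon$ for every unit $c\in\mathbb R^r$.*

*Algorithm 1 reaches a stationary point from any initialization in $O(m^6n)$ iterations.*

For a family with $\gamma<1$, we may take $b$ arbitrarily close to $\gamma$ while $m$ remains independent of $d$. Claim 1 then says that a subspace of constant dimension, learned from $O(d)$ unlabeled samples, loses at most about $\gamma$ in $R^2$. It retains a constant part of every signal direction with $\rho_j>\gamma$. For two balanced classes this condition reads
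$$\mathrm{SNR}>\frac{\gamma}{1-\gamma}.$$
If $\gamma=0$, almost nothing is lost at any fixed signal strength.

In Claim 2, $|A^\top v|$ is the within-class standard deviation along $v$. Directions that separate the classes well therefore lie almost inside $W$, which leads to a clustering guarantee.

In the next two statements, $\mathcal Z$ and the law of $\xi$ are fixed. Constants and tuning parameters may depend on them, but not on $n,d,\mu_0,A,B$ or the particular member of $\mathcal Z$.

**Corollary 1 (Misclassification rate).** *Let $\xi$ have $k$ atoms, with arbitrary positions and weights. Suppose that $\gamma(\mathcal Z)<1$ and that no limit marginal is supported on $k$ or fewer points. There is a constant $C_1$ such that the following holds. For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time algorithm which, given $n\ge Cd$ samples, returns with probability at least $1-C/d$ a classifier whose error, up to relabeling, is at most*
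$$C_1(1-\rho_r)+\varepsilon.$$

**Theorem 2 (Optimal rate).** *Let $\xi$ have $k=r+1$ atoms whose weights are either $(\frac12,\frac12)$ or all less than $\frac12$. Suppose that the characteristic functions of the limit marginals of $\mathcal Z$ have no real zeros. Fix $\Delta>0$ and assume one of the following:*

- *$\rho_r\ge\gamma(\mathcal Z)+\Delta$;*
- *the members of $\mathcal Z$ are spherically symmetric, $\gamma(\mathcal Z)<1$, and $\rho_r\ge\Delta$.*

*Then there are a constant $C$ and a polynomial-time estimator $\hat F$ such that, for $n\ge Cd$ and all $x>0$,*
$$\mathbb P\Big(\|P_{\hat F}-P_F\|>x\sqrt{d/n}\Big)\le\frac C{x^2}+\frac Cd.$$

Some condition on the limit marginals is needed in both results, because the noise could otherwise contain a second, indistinguishable class variable. The condition on zeros holds for Gaussian scale mixtures, and hence for all spherically symmetric families.

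Theorem 2 therefore covers the model of Wang, Yan and Díaz. It removes the factor $\sqrt{\log(n/d)}$ from their error bound for the discriminant direction, at the price of a weaker tail probability. The rate $\sqrt{d/n}$ is that of the supervised problem.

We now turn to the converse. Let $r=1$ and $B=\sqrt\rho\,v$ with $|v|=1$. An algorithm achieves *weak recovery* if, for some constants $m,c_1>0$ and all large $d$, it outputs a subspace $W$ of dimension at most $m$ with $\mathbb P(|P_Wv|^2\ge c_1)\ge c_1$. Write $\mathsf G(\xi,\rho)$ for the Gaussian model
$$X=\sqrt\rho\,\xi v+N(0,I-\rho vv^\top),$$
with $v$ uniform on the sphere. We use two hardness assumptions.

- **(L)** The lattice problems GapSVP and SIVP in dimension $d$ have no polynomial-time quantum algorithms with polynomial approximation factors.
- **(G)** If $\xi$ is uniform on $\{\pm1\}$, $\rho<1$ and $\eta>0$, no polynomial-time algorithm achieves weak recovery in $\mathsf G(\xi,\rho)$ from $d^{2-\eta}$ samples.

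Assumption (L) is standard in cryptography. Assumption (G) is the fixed-SNR form of the conjecture of Davis, Díaz and Wang (2021).

**Theorem 3 (Sharp threshold).** *For every $\gamma\in(0,1)$ there is a uniformly sub-Gaussian family $\mathcal Z_\gamma$ with Gaussian fraction $\gamma$. Its marginals and limit marginals have positive characteristic functions and kurtosis at least $3+3(1-\gamma)^2$. For Model 1 with this family, $r=1$, a fixed $\rho$ and a sufficiently large constant $K$, the following hold.*

1. *If $\rho>\gamma$, weak recovery is possible in polynomial time from $O(d)$ samples, uniformly over the law of $\xi$.*
2. *If $\rho<\gamma$ and (L) holds, no polynomial-time algorithm achieves weak recovery for all mixtures with at most $2d+1$ classes, from any polynomial number of samples.*
3. *If $\rho<\gamma$ and (G) holds, no polynomial-time algorithm achieves weak recovery for two balanced classes from $d^{2-\eta}$ samples, for any $\eta>0$.*

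### 3.2 Sketch of proof

Let $s$ be the argument of $f$ in (2), and give each sample the weight $g=-f'(s)=(b-s)_+^2$. The proof of Theorem 1 combines three facts.

First, $g$ vanishes when $s\ge b$. The columns of $U$ therefore have average weighted variance at most $b$. At a stationary point, no admissible direction has noticeably larger weighted variance, since rotating a column toward it would lower the loss.

Second, a signal of rank $r$ has little effect on an average over $m\gg r$ directions. The weights are thus almost independent of $\xi$, and weighting does not reduce the variance of the signal.

Third, quietness prevents the weights from vanishing. Together these facts leave at most about $b$ units of signal variance outside $W$. All quantities involve boundedly many projections of the data, so $O(d)$ samples control them uniformly.

For Theorem 2, we search $W$ for frequencies $t$ at which $\varphi_X(t)=0$. At such a frequency, $e^{it^\top X}$ has conditional mean zero given the noise. It can then replace the missing label in a least-squares regression without introducing bias.

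## 4 Discussion

The Gaussian fraction gives a common explanation for the success of CURE and the hardness of Gaussian mixtures. Excess kurtosis helps because it forces $\gamma<1$. Spherical symmetry has a separate role: it prevents a signal weaker than $\gamma$ from hiding in the noise.

The results have several limits. The threshold is optimal among guarantees that depend only on $\gamma$, but particular families can be easier, as Claim 3 of Theorem 1 shows. We obtain nothing when $\gamma=1$. The lower bounds are conditional, and the two-class bound rests on a conjecture specific to this problem. The classes must share one noise distribution. Finally, our constants are large, and we have not tested the method numerically.

## A Proof of Theorem 1

In this section, $O(\cdot)$ hides absolute constants. Put
$$\omega=\sqrt{Kr/m},\qquad\tau=\omega^2\ge3/m,\qquad p_0=\delta(b-a)^2/4.$$
By taking $C$ large, we may assume that $\omega$ is below any required fixed power of $\varepsilon p_0(1-b)/r$.

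Let $G(y)=(b-|y|^2)_+^2$ for $y\in\mathbb R^m$. Both $G(y)$ and $G(y)|y|^2$ are bounded by 1 and $O(1)$-Lipschitz. For given $U$ and $w$, define
$$\hat y=\frac{U^\top(X-\bar X)}{\sqrt m},\qquad g=G(\hat y),\qquad z=w^\top(X-\bar X).$$
Their counterparts built from the noise alone are
$$y^\circ=\frac{U^\top AZ}{\sqrt m},\quad g^\circ=G(y^\circ),\quad p=\mathbb Eg^\circ,\quad q=\mathbb Eg^\circ|y^\circ|^2,\quad Q=\mathbb Eg^\circ ZZ^\top.$$
Population expectations treat $U$ and $w$ as fixed. Note that $q\le bp$ and $0\preceq Q\preceq I$.

### A.1 Step 1: consequences of stationarity

**Lemma 1.** *If $U$ is stationary and $w$ is admissible, then*
$$\mathbb E_ngz^2\le\mathbb E_ng|\hat y|^2+\frac2m,\qquad\big|\mathbb E_n\,gz\,U^\top(X-\bar X)\big|\le\frac1{\sqrt m}.$$

*Proof.* Let $x_j=u_j^\top(X-\bar X)$ and $s=|\hat y|^2=\sum_jx_j^2/m$. Differentiation gives
$$\psi_{j,w}'(0)=-\frac2m\mathbb E_ngx_jz,\qquad\psi_{j,w}''(0)=-\frac2m\mathbb E_ng(z^2-x_j^2)+\frac8{m^2}\mathbb E_n(b-s)_+x_j^2z^2.$$
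The first identity and (3) give $|\mathbb E_ngx_jz|\le1/(2m)$ for each $j$, which proves the second claim. Summing the second identity over $j$ gives
$$-\frac1m\le-2\,\mathbb E_ngz^2+2\,\mathbb E_ngs+\frac8m\mathbb E_n(b-s)_+sz^2.$$
The first claim follows because $(b-s)_+s\le1/4$ and $\mathbb E_nz^2=1$. ∎

### A.2 Step 2: uniform concentration

**Lemma 2.** *With probability $1-O(1/d)$, we have $|\bar X|^2\le2d/n$ and*
$$\hat S\succeq(1-\tau)I,\qquad v^\top\hat Sv\le1+\tau\quad\text{for all unit }v\in F. \tag{4}$$
*On the same event, for all feasible $U$, all $w$ with $w^\top\hat Sw=1$, and all unit $c\in\mathbb R^r$ and $v\in F$,*
$$\mathbb E_ng|\hat y|^2=q+O(\omega),\qquad\mathbb E_ng(c^\top\xi)^2=p+O(\omega),\qquad\mathbb E_ngz\,c^\top\xi=p\,w^\top Bc+O(\omega), \tag{5}$$
$$\mathbb E_ngz\,v^\top(X-\bar X)=p\,w^\top BB^\top v+w^\top AQA^\top v+O(\omega). \tag{6}$$

*Proof.* The vector $\zeta=(\xi,Z)$ is isotropic and has dimension at most $2d$. Its unit marginals have fourth moments at most $K$, since $K\ge3$. Each $\beta^\top X$ is a linear functional of $\zeta$ with norm $|\beta|$.

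*A uniform law.* The contraction inequality of Maurer (2016) states that, for an $L$-Lipschitz function $H$, a class of vector-valued maps $h$, and independent random signs,
$$\mathbb E\sup_h\sum_i\epsilon_iH(h(\zeta_i))\le\sqrt2L\,\mathbb E\sup_h\sum_{i,j}\epsilon_{ij}h_j(\zeta_i).$$
Suppose that $H$ has at most $m+2$ arguments and that $|H|\le L$. Let $M$ range over matrices whose columns have norm at most 2. We have $\mathbb E|\sum_i\epsilon_i\zeta_i|\le\sqrt{2nd}$. Symmetrization, contraction and the bounded differences inequality then give
$$\sup_M\big|(\mathbb E_n-\mathbb E)H(M^\top\zeta)\big|=O\big(Lm\sqrt{d/n}\big) \tag{7}$$
with probability at least $1-2e^{-d}$. Set $\ell=m^3$. We apply (7) to five functions with $L=O(\ell^3)$. Since $n\ge m^Cd$, each error is at most $\tau/10$.

*The mean and the low-dimensional terms.* We have $\mathbb E|\bar X|^2=d/n$ and $\operatorname{Var}|\bar X|^2\le Kd^2/n^3+2d/n^2$. Thus $|\bar X|^2\le2d/n$ with probability $1-O(1/d)$.

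Let $\vartheta=(\xi,P_FX)$ and $J=|\vartheta|^2\mathbf 1\{|\vartheta|>\ell\}$. From $\mathbb E|\vartheta|^4\le4Kr^2$ we get $\mathbb EJ\le4Kr^2/\ell^2\le\tau^2$. By Chebyshev's inequality, with probability $1-O(1/d)$ we have $\mathbb E_nJ\le2\tau^2$ and $\|P_F(\mathbb E_nXX^\top-I)P_F\|\le\tau$. This proves the second part of (4).

Let $\chi_t$ clip a real number to $[-t,t]$. By (7), every unit $\beta$ satisfies
$$\beta^\top\hat S\beta\ge\mathbb E_n\chi_\ell(\beta^\top X)^2-|\bar X|^2\ge1-\frac K{\ell^2}-\frac\tau{10}-\frac{2d}n\ge1-\tau.$$
This completes (4). In particular, $\|U\|$ and $|w|$ are at most $(1-\tau)^{-1/2}\le2$.

*Passing to the population.* Let $e$ be $c^\top\xi$ or $v^\top X$, so that $|e|\le|\vartheta|$. In $\mathbb E_ngze$, replacing $e$ by $\chi_\ell(e)$ costs at most $(\mathbb E_nz^2\,\mathbb E_nJ)^{1/2}=O(\tau)$. Replacing $z$ next by $\chi_{\ell^2}(z)$ costs at most $\ell\,\mathbb E_nz^2/\ell^2=O(\tau)$.

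The resulting integrand is bounded by $\ell^3$ and is $O(\ell^3)$-Lipschitz in $(\hat y,z,e)$. We may therefore remove the centering by $\bar X$ and apply (7), at a cost of $O(\tau)$. The same clipping bounds hold in the population, where $\mathbb E(w^\top X)^2\le4$. With $y=U^\top X/\sqrt m$, we obtain
$$\mathbb E_ngze=\mathbb E\,G(y)(w^\top X)e+O(\tau).$$
In the same way,
$$\mathbb E_nge^2=\mathbb EG(y)e^2+O(\tau),\qquad\mathbb E_ng|\hat y|^2=\mathbb EG(y)|y|^2+O(\tau).$$
Clipping costs at most $\mathbb E_nJ+\mathbb EJ$ in the first of these and is unnecessary in the second. Replacing $v^\top X$ by $v^\top(X-\bar X)$ in $\mathbb E_ngze$ costs at most $|\bar X|=O(\tau)$.

*Removing the signal from the weights.* The difference $y-y^\circ=U^\top B\xi/\sqrt m$ has $L^2$ norm at most $2\sqrt{r/m}$. The factors $(w^\top X)e$ and $e^2$ have $L^2$ norm at most $2\sqrt K$. By Cauchy–Schwarz, replacing $y$ by $y^\circ$ changes each expectation by $O(\omega)$. Now $g^\circ$ is a function of $Z$, while $\xi$ is isotropic and independent of $Z$. Expanding $X=B\xi+AZ$ gives (5) and (6). ∎

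### A.3 Step 3: landscape of the empirical loss

Work on the event of Lemma 2, and let $U$ be stationary. Let $V$ be an orthonormal basis of $\operatorname{range}(A^\top U)$. Since $\|A\|\le1$,
$$|y^\circ|^2\le\frac{|V^\top Z|^2}{m(1-\tau)}.$$
By quietness, $|y^\circ|^2\le a/(1-\tau)\le(a+b)/2$ with probability at least $\delta$. Hence $p\ge p_0$.

Fix a unit $v\in F$ with $v\notin W$; vectors in $W$ need no argument. Write
$$v=U\alpha+Dw,\qquad D>0,\quad w\text{ admissible}.$$
Then $|\alpha|^2+D^2\le1+\tau$ and $D=w^\top\hat Sv$. The matrix $E=\hat S-(1-\tau)I$ is positive semidefinite, with $w^\top Ew\le1$ and $v^\top Ev\le2\tau$. Thus $|w^\top Ev|\le\sqrt2\,\omega$, and
$$D=w^\top v+O(\omega),\qquad\operatorname{dist}(v,W)\le D|w|\le D+O(\omega). \tag{8}$$
Lemma 1 and (5) also give
$$\mathbb E_ngz^2\le q+O(\omega)\le bp+O(\omega). \tag{9}$$

**Claim 1.** Take $v=Bc/|Bc|$. By Cauchy–Schwarz with weight $g$, together with (5) and (9),
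$$\big(p\,w^\top Bc+O(\omega)\big)^2\le\big(bp+O(\omega)\big)\big(p+O(\omega)\big).$$
Therefore $(w^\top Bc)^2\le b+O(\omega/p_0^2)$. By (8), $\operatorname{dist}(Bc,W)\le w^\top Bc+O(\omega)$, which proves the claim.

**Claim 2.** Substitute $v=U\alpha+Dw$ into the left side of (6). Lemma 1 and (9) yield
$$p\,w^\top BB^\top v+w^\top AQA^\top v\le qD+O(\omega). \tag{10}$$
The left side equals $p\,w^\top v+w^\top A(Q-pI)A^\top v$. Since $\|Q-pI\|\le1$, it is at least $pD-2|A^\top v|-O(\omega)$. Using $q\le bp$, we conclude that
$$p(1-b)D\le2|A^\top v|+O(\omega).$$
The claim follows from (8) and $p\ge p_0$.

**Claim 3.** Given distinct unit vectors $u,u'$, let $I-2hh^\top$ be the reflection that exchanges them. It preserves the law of $Z$ and changes $g^\circ$ by $O(|h^\top Z|/\sqrt m)$. Hence
$$|u^\top Qu-u'^\top Qu'|\le O(m^{-1/2})\,\mathbb E|h^\top Z|(u^\top Z)^2=O(\omega).$$
Thus $\|Q-\lambda I\|=O(\omega)$ for some $\lambda\in[0,1]$, and
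$$q=\operatorname{tr}(U^\top AQA^\top U)/m\le\lambda+O(\omega).$$

Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $BB^\top$ with eigenvalues $\rho_1,\dots,\rho_r$, and take $v=v_j$. The left side of (10) is $[\rho_jp+(1-\rho_j)\lambda]D+O(\omega)$. Averaging our two bounds on $q$ gives $q\le\rho_jbp+(1-\rho_j)\lambda+O(\omega)$. It follows that $\rho_jp(1-b)D=O(\omega)$. Consequently,
$$\|P_{W^\perp}B\|_{\mathrm F}^2=\sum_j\rho_j\operatorname{dist}^2(v_j,W)\le\sum_j\rho_j\operatorname{dist}(v_j,W)=O\Big(\frac{r\omega}{p_0(1-b)}\Big)\le\varepsilon.$$

### A.4 Step 4: convergence of rotation descent

Each sample contributes to $\psi_{j,w}(\theta)$ a term $h(x_j\cos\theta+z\sin\theta)$, where $h(x)=f(s_0+x^2/m)$ for some $s_0\ge0$. The functions $h'$ and $h''$ are bounded and Lipschitz with absolute constants.

Put $R^2=x_j^2+z^2$. Then $\mathbb E_nR^2=2$ and $\mathbb E_nR^3\le2\sqrt{2n}$. It follows that $\psi_{j,w}''$ is $O(1)$ and is $O(\sqrt n)$-Lipschitz.

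If the first condition in (3) fails, one of the two rotations lowers the loss by at least $m^{-2}\theta_0-O(\theta_0^2)$. If the second fails, the two rotations lower it on average by at least $m^{-2}\theta_0^2/2-O(\sqrt n\,\theta_0^3)$. For small $c_0$, the decrease is at least $c_0^2/(4m^6n)$ in either case. Since $0\le\hat L\le1/3$, there are $O(m^6n)$ iterations. ∎

## B Proof of Corollary 1

Here and in Appendix C we split the data into at most four equal batches, and we may assume that $d$ is large. The first batch supplies $W$, $\bar X$ and $\hat S$. The second supplies a basis $U_2$ of $W$ that is orthonormal for its own sample covariance. Since $\dim W$ is constant, Chebyshev's inequality puts the singular values of $U_2$ in $[1/2,2]$ with probability $1-O(1/n)$.

Fix $\gamma<a<b<1$ and a corresponding $\delta$. Apply Theorem 1 with a small accuracy $\eta$, and put $e=1-\rho_r+\eta$. The constants in the error bounds below do not depend on $\eta$ or $m$. We may assume that $e$ is small, since otherwise the corollary is trivial for large $C_1$.

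Let $V_F$ be an orthonormal basis of $F$ and let $\Theta_0=P_WV_F$. Every unit $v\in F$ has $|A^\top v|^2\le1-\rho_r$. Claim 2 therefore gives
$$\|\Theta_0-V_F\|_{\mathrm F}^2=O(e),\qquad\|A^\top\Theta_0\|_{\mathrm F}^2=O(e).$$

Denote the atoms of $\xi$ by $\xi^{(j)}$. A *candidate* consists of a matrix $\Theta=U_2\Gamma\in\mathbb R^{d\times r}$ with $\|\Gamma\|\le2$, and centers $z_1,\dots,z_k\in\mathbb R^r$ of norm at most $1+\max_j|\xi^{(j)}|$. Its cost is
$$\mathbb E\min_j|\Theta^\top(X-\bar X)-z_j|^2.$$
Take an $\eta$-net of candidates, which has constant size. With probability $1-O(1/n)$, the third batch estimates all their costs and covariances $\Theta^\top\Theta$ to accuracy $\eta$. Select the smallest estimated cost among candidates whose estimated covariance is at least $\frac34I$.

The candidate $\Theta_0$ with centers $\Theta_0^\top(B\xi^{(j)}-\bar X)$ has cost $O(e)$ and covariance close to $I$. Hence the selected candidate has cost $O(e)$ and satisfies $\Theta^\top\Theta\succeq I/2$.

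For large $d$, the mean squared distance from any unit marginal of $Z$ to any $k$-point set is bounded below by a positive constant. Otherwise a subsequence would converge to a limit marginal supported on at most $k$ points. Conditioning on $\xi$ and applying this bound to each column of $\Theta$ gives $\|A^\top\Theta\|_{\mathrm F}^2=O(e)$.

It follows that $\Theta^\top BB^\top\Theta\succeq I/4$. Since $\Theta^\top B$ is square, the class means $\Theta^\top(B\xi^{(j)}-\bar X)$ are separated by a constant. The cost bound places each within $O(\sqrt e)$ of a center, and these centers are distinct. By Chebyshev's inequality, the nearest-center classifier errs with probability $O(e)$. Taking $\eta$ to be a small multiple of $\varepsilon$ finishes the proof. ∎

## C Proof of Theorem 2

Write $h_\xi(\theta)=\mathbb E\xi e^{i\theta^\top\xi}$ and $h(t)=\mathbb EXe^{it^\top X}$.

**Lemma 3.** *There are finitely many zeros $\theta_1,\dots,\theta_L$ of $\varphi_\xi$ such that the real and imaginary parts of the vectors $h_\xi(\theta_l)$ span $\mathbb R^r$.*

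*Proof.* Suppose that a real vector $c$ satisfies $c^\top h_\xi(\theta)=0$ at every zero $\theta$. Let $\pi_j$ be the class weights and let $e_j=c^\top\xi^{(j)}$. It suffices to show that the $e_j$ are equal, since isotropy then forces $c=0$.

The atoms are affinely independent, so the phases $\theta^\top\xi^{(j)}$ can be prescribed freely up to a common shift. Hence $\Psi(\alpha)=\sum_j\pi_je_je^{i\alpha_j}$ vanishes wherever $\Phi(\alpha)=\sum_j\pi_je^{i\alpha_j}$ does. If the weights are uniform on two or four classes, the balanced sign patterns show that all $e_j$ agree.

Otherwise the classes can be divided into three groups, each of weight less than $1/2$. To see this, merge the two lightest groups while more than four remain; each merged weight is at most $2/5$. With four groups, one more merge works unless all four have weight $1/4$. In that case some group contains several classes. Split it into two nonempty parts and add them to two different groups.

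The three weights are the side lengths of a nondegenerate triangle. This gives a zero $\alpha$ of $\Phi$ at which the numbers $e^{i\alpha_j}$ point in three pairwise nonparallel directions. There the differential of $\Phi:\mathbb R^k\to\mathbb C\cong\mathbb R^2$ is onto. Since $\Psi$ vanishes on the zero set of $\Phi$, we have $d\Psi=T\,d\Phi$ for a real $2\times2$ matrix $T$.

Now $\partial_j\Psi=e_j\partial_j\Phi$, so $ie^{i\alpha_j}$ is an eigenvector of $T$ with eigenvalue $e_j$. A $2\times2$ matrix with three pairwise nonparallel eigenvectors is scalar. Thus all $e_j$ agree. ∎

**The estimator.** Put $\varepsilon_n=\sqrt{d/n}$. By Claim 1 or Claim 3 of Theorem 1, we may assume that $|P_WBc|^2\ge\Delta/2$ for all unit $c$. Hence there are $t_l\in W$ with $B^\top t_l=\theta_l$ and $|t_l|\le T_0$, where $T_0$ is a constant. These are zeros of
$$\varphi_X(t)=\varphi_\xi(B^\top t)\,\varphi_Z(A^\top t).$$

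Using the basis $U_2$, build a grid in $\{t\in W:|t|\le4T_0\}$ that comes within $\varepsilon_n$ of every $t\in W$ with $|t|\le T_0$. It has $O((n/d)^{m/2})$ points. Let $\hat\varphi$ be the empirical characteristic function of the third batch. Among the grid points with $|\hat\varphi(t)|\le2\varepsilon_n$, choose a maximal set $\mathcal T$ that is $\kappa$-separated in the coordinates $U_2$. The constant $\kappa$ is fixed below, and $|\mathcal T|=O(1)$.

On the fourth batch, average $(X-\bar X)e^{it^\top X}$ for each $t\in\mathcal T$. Collect the real and imaginary parts as the columns of $\hat M$. Define $\hat F$ as the image under $\hat S^{-1/2}$ of the leading $r$-dimensional left singular subspace of $\hat S^{-1/2}\hat M$.

**Selected frequencies.** Apply the argument for (7) to the constant-dimensional vector $P_WX$. The supremum of $|\hat\varphi-\varphi_X|$ over the ball of radius $4T_0$ in $W$ has expectation $O(n^{-1/2})$. By bounded differences, it is at most $\varepsilon_n$ with probability $1-e^{-\Omega(d)}$.

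On this event, $|\varphi_X(t)|\le3\varepsilon_n$ for all $t\in\mathcal T$. Since $\varphi_X$ is 1-Lipschitz, every $t_l$ is within $\varepsilon_n+2\kappa$ of $\mathcal T$.

For large $d$, the function $|\varphi_Z|$ is bounded below by a positive constant on the ball of radius $4T_0$. Otherwise, tightness and equicontinuity would produce a limit marginal whose characteristic function has a zero. Consequently $|\varphi_\xi(B^\top t)|=O(\varepsilon_n)$ on $\mathcal T$.

**Bias and rank.** By independence,
$$h(t)=\varphi_Z(A^\top t)\,Bh_\xi(B^\top t)+\varphi_\xi(B^\top t)\,A\,\mathbb EZe^{it^\top AZ}. \tag{11}$$
The first term has real and imaginary parts in $F$. The last expectation has norm $O(1)$ by isotropy. Let $M$ collect the real and imaginary parts of $h(t)$ for $t\in\mathcal T$. Then
$$\|M\|=O(1),\qquad\|P_{F^\perp}M\|=O(\varepsilon_n).$$

At $t=t_l$ the second term of (11) vanishes. Every unit $v\in F$ has $|B^\top v|^2\ge\Delta$, so Lemma 3 gives $\max_l|v^\top h(t_l)|\ge c_2$ for a constant $c_2>0$ independent of $\kappa$. The map $t\mapsto v^\top h(t)$ is 1-Lipschitz. Take $\kappa=c_2/8$, and take $n/d$ large enough that $\varepsilon_n\le c_2/4$. Then the $r$th singular value of $P_FM$ is at least $c_2/2$.

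**Sampling error.** Define
$$E_0=\hat M-\hat SP_FM=(\hat M-M)+P_{F^\perp}M+(I-\hat S)P_FM.$$
Let $\mathcal E$ be the intersection of the preceding events, which has probability $1-O(1/d)$. The fourth batch is independent of $\mathcal T$, and $|\bar X|^2=O(d/n)$ on $\mathcal E$. Moreover, $\mathbb E|X|^2=d$ and $\mathbb E|X|^2|P_FX|^2\le Krd$. Variance calculations for the first and third terms therefore give
$$\mathbb E\big[\|E_0\|^2\mathbf 1_{\mathcal E}\big]=O(d/n).$$

Finally,
$$\hat S^{-1/2}\hat M=\hat S^{1/2}P_FM+\hat S^{-1/2}E_0.$$
By (4), the first term has range $\hat S^{1/2}F$ and its $r$th singular value is bounded below. Wedin's theorem (1972) says that perturbing a rank-$r$ matrix by $E'$ changes the projection onto its leading $r$ left singular vectors by $O(\|E'\|/\sigma_r)$, where $\sigma_r$ is its $r$th singular value.

Thus, for unit $v\in F$, the vector $\hat S^{1/2}v$ is within $O(\|E_0\|)$ of $\hat S^{1/2}\hat F$. Applying $\hat S^{-1/2}$ gives $\operatorname{dist}(v,\hat F)=O(\|E_0\|)$. The two subspaces have equal dimension, so $\|P_{\hat F}-P_F\|=O(\|E_0\|)$. Markov's inequality completes the proof. ∎

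## D Proof of Theorem 3

**The family.** Let $\lambda$ be uniform on $\{\gamma,2-\gamma\}$. The family $\mathcal Z_\gamma$ consists, for all $d$ and all $s\in[0,\gamma]$, of the distributions
$$Z\mid\lambda\ \sim\ N\Big(0,\operatorname{diag}\Big(\frac{\lambda-s}{1-s},\lambda,\dots,\lambda\Big)\Big).$$
Each marginal, and hence each limit marginal, is an equal mixture of $N(0,1-h)$ and $N(0,1+h)$ for some $h\in[1-\gamma,1]$. It is sub-Gaussian, has kurtosis $3(1+h^2)$, and has a positive characteristic function.

Given $\lambda$, the variable $|V^\top Z|^2/m$ has mean $\lambda+O(1/m)$ and variance $O(1/m)$, uniformly in $V$. The Gaussian fraction is therefore exactly $\gamma$. Claim 1 follows from Theorem 1 with $b+\varepsilon<\rho$.

**The reduction.** Let $\rho<\gamma$. Given a sample $X'$ from $\mathsf G(\xi,\rho/\gamma)$, draw fresh $\lambda$ and $Z'\sim N(0,I)$, and set
$$X=\sqrt\gamma\,X'+\sqrt{\lambda-\gamma}\,Z'. \tag{12}$$
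Given $\lambda$ and $\xi$, this vector has law $N(\sqrt\rho\,\xi v,\lambda I-\rho vv^\top)$. It follows Model 1 with $s=\rho$, $B=\sqrt\rho\,v$ and $A=(I-\rho vv^\top)^{1/2}O_v$, where $O_v$ is an orthogonal matrix with first column $v$.

Weak recovery for $\mathcal Z_\gamma$ thus yields weak recovery in $\mathsf G(\xi,\rho/\gamma)$ with the same sample size. This proves Claim 3.

**Lattice hardness.** We use the following theorem of Bruna et al. (2021) on homogeneous continuous LWE. Let $v$ be a uniform unit vector in $\mathbb R^{d'}$. Let $\beta\in(0,1)$ and $\nu\ge2\sqrt{d'}$, with $\nu/\beta$ polynomially bounded. Under (L), no polynomial-time algorithm distinguishes, with constant advantage, samples with density proportional to
$$e^{-\pi|x|^2}\sum_{j\in\mathbb Z}e^{-\pi(j-\nu v^\top x)^2/\beta^2}$$
from samples with density $e^{-\pi|x|^2}$.

Take $\beta=1/2$ and $\nu=2\sqrt{d'}$, and multiply the samples by $\sqrt{2\pi}$. Put $\sigma^2=\beta^2/(\beta^2+\nu^2)$. Completing the square shows that the hidden coordinate is
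$$\frac{\sqrt{2\pi}\,\nu J}{\beta^2+\nu^2}+N(0,\sigma^2),\qquad\mathbb P(J=j)\propto e^{-\pi j^2/(\beta^2+\nu^2)}.$$
The other coordinates are independent standard Gaussians. By Poisson summation, the first summand has variance $1-\sigma^2$ up to an error $e^{-\Omega(d')}$, and it has bounded fourth moment.

Condition on $|J|\le d'$ and standardize $J$ to obtain $\xi$. Each sample is then within total variation distance $e^{-\Omega(d')}$ of a sample from $\mathsf G(\xi,1-\sigma^2)$ with the same $v$. Adding Gaussian noise and rescaling lowers the signal fraction to $\rho/\gamma$.

Suppose that an algorithm achieves weak recovery with constants $m$ and $c_1$. Pad each sample with independent standard Gaussian coordinates to reach dimension $d=\lceil2m/c_1^2\rceil d'$. Apply one uniformly random rotation to all samples, and then apply (12). Let $H$ be the image of the original $d'$ coordinate directions. Run the algorithm, and declare a signal present if it returns a subspace $W$ of dimension at most $m$ with $\operatorname{tr}(P_WP_H)\ge c_1$.

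If a signal is present, its direction lies in $H$, so the test accepts with probability at least $c_1-o(1)$. Otherwise the data are independent of $H$, and $\mathbb E\operatorname{tr}(P_WP_H)\le md'/d\le c_1^2/2$. The test then accepts with probability at most $c_1/2$. This contradicts (L) and proves Claim 2. ∎

## E Proof of Proposition 1

The case $\gamma=0$ follows from tightness, so let $\gamma>0$ and take $a_j\uparrow\gamma$ with $0<a_j<\gamma$. By definition, there are $m_j\ge j$, $Z_j\in\mathcal Z$ and matrices $V_j$ with $m_j$ orthonormal columns such that
$$y_j=V_j^\top Z_j,\qquad s_j=|y_j|^2/m_j,\qquad\mathbb P(s_j\le a_j)\le1/j.$$
Since $\mathbb Es_j=1$, a subsequence of $s_j$ converges in law to some $s\ge\gamma$. Put $\phi(t)=\mathbb Ee^{-t^2s/2}$.

Draw $\theta\sim N(0,I/m_j)$, and let $\phi_\theta$ be the characteristic function of $\theta^\top y_j$ given $\theta$. If $y_j'$ is an independent copy of $y_j$, then $\mathbb E(y_j^\top y_j'/m_j)^2=1/m_j\to0$. Therefore
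$$\mathbb E\phi_\theta(t)=\mathbb Ee^{-t^2s_j/2}\to\phi(t),\qquad\mathbb E|\phi_\theta(t)|^2=\mathbb Ee^{-t^2|y_j-y_j'|^2/(2m_j)}\to\phi(t)^2.$$
Hence $\mathbb E\int|\phi_\theta-\phi|^2e^{-t^2}dt\to0$. We can choose deterministic $\theta_j$ with $|\theta_j|\to1$ along which the integral tends to zero. The functions $\phi_{\theta_j}$ are uniformly Lipschitz, so they converge pointwise to $\phi$.

The directions $V_j\theta_j/|\theta_j|$ thus give a limit marginal with characteristic function
$$\phi(t)=e^{-\gamma t^2/2}\,\mathbb Ee^{-(s-\gamma)t^2/2}.$$
This is the required convolution. If $\gamma=1$, then $s\ge1$ and $\mathbb Es\le1$, so $s=1$ and the limit is $N(0,1)$. ∎
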